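# Bounded tolls in Stackelberg–Cournot–Nash games: approximation algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stackelberg–Cournot–Nash game of Acciaio and Neumann with $n$ actions, linear congestion, no interaction between different actions, and tolls confined to $[0,1]$. For a linear cost of the principal with nonnegative weights, we determine the approximation exponent, also when the toll bound may be exceeded. For each integer $1\le B\le n$, tolls in $[0,B]$ costing $O(n/B)$ times the constrained optimum can be found in polynomial time. For data written in binary, a factor $n^a$ with tolls in $[0,n^b]$ is NP-hard whenever $a+b<1$. For the sum of squared loads, a factor $3n^{1/3}$ is attainable within the bound, and a factor $n^\delta$ is NP-hard for some $\delta>0$. As a tool, we prove that the minimum satisfying assignment of a monotone circuit with $N$ nodes is NP-hard to approximate within $N^{1-\varepsilon}$.

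## 1. Introduction.

Blanchet and Carlier [3] showed that Cournot–Nash equilibria of a large population can be found by optimal transport. Acciaio and Neumann [1] added a principal, who selects tolls $k$ from a set $K$ and whose cost $G$ depends on the resulting distribution $\nu$ of actions. For convex congestion energies, they prove that an equilibrium exists for every compact $K$ [1, Proposition 5.5]. When $G$ depends on $\nu$ alone, they also give a way to find one: minimize $G$, and read off the tolls from a dual optimizer of a single transport problem [1, Corollary 5.8 and Theorem 5.9]. This works provided the tolls obtained belong to $K$. We ask how much of this tractability survives for the simplest compact set, $K=[0,1]^n$. Throughout, congestion is linear and different actions do not interact.

Our first result answers the question for $G(\nu)=\sum_jw_j\nu_j$ with $w\ge0$. We allow an algorithm to use tolls up to $B$, and compare it with the best tolls in $[0,1]^n$. A factor $O(n/B)$ can be achieved for $1\le B\le n$ (Theorem 3.4). Unless $\mathrm P=\mathrm{NP}$, a factor $n^a$ cannot be achieved with $B=n^b$ if $a+b<1$ (Theorem 4.2). The exponents thus match along the whole trade-off. The hard instances have masses and weights of exponentially different sizes, written in binary.

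Our second result concerns $G(\nu)=\sum_j\nu_j^2$, the employer's cost in the vacation model of [1, Example 5.1]. Every choice of tolls is within a factor $n$ of optimal, and we improve this to $3n^{1/3}$ (Theorem 3.5). Some fixed power of $n$ is unavoidable unless $\mathrm P=\mathrm{NP}$, even for polynomially bounded data (Theorem 5.2). We do not determine the best exponent for this cost.

The closest earlier work deals with restricted tolls that minimize total travel time in a network. Hoefer, Olbrich and Skopalik [14] proved NP-hardness when only some edges may be tolled, and algorithms for parallel links appear in [4, 13, 14]. Castiglioni et al. [5] prove strong inapproximability for a different leader's problem, with finitely many followers. In our games each agent picks a single action, and the response of the population is unique and efficiently computable. We know of no earlier approximation bounds for this model.

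The first lower bound needs a result on monotone circuits, which is our last contribution. Finding a smallest set of inputs accepted by a circuit with $N$ nodes is known to be hard within almost polynomial factors [2, 10]; see also [9]. Polynomial factors were obtained under conjectures on dense subgraphs [6, 7]. Umans [19] used dispersers to obtain polynomial factors for monotone functions presented by circuits that need not be monotone. Theorem 4.1 gives NP-hardness within $N^{1-\varepsilon}$ for monotone circuits of unrestricted depth. Like Umans, we encode a witness by its neighbourhood in an expanding graph. To decode without negations, we combine one-pass verification by fingerprints, as in [8], with a short list of partial witnesses, as in [11].

**Organization of the rest of the paper.** Section 2 fixes the model and recalls the tools. Section 3 contains the algorithms. Sections 4 and 5 prove the lower bounds for linear and quadratic costs.

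## 2. Preliminaries.

**2.1. The Game.** There are finitely many types $i$, distributed according to $\mu$, and $n$ actions $j$. We are given costs $c_{ij}$ and slopes $\lambda_j>0$. Under tolls $k$ and a distribution $\nu$ of actions, action $j$ has *load* $\nu_j$ and *price*
$$p_j=k_j+\lambda_j\nu_j .$$
A coupling $\gamma$ of $\mu$ and $\nu$ is a *Cournot–Nash equilibrium* for $k$ if $\gamma_{ij}>0$ only when $j$ minimizes $c_{ij}+p_j$. This is the model of [1, Section 5] with $f_j(t)=\lambda_jt$ and $\theta=0$. We allow negative $c_{ij}$, since adding a constant to $c$ changes nothing.

**Proposition 2.1** ([1], Propositions 5.2 and 5.3). *For every $k$ there is a Cournot–Nash equilibrium. All such equilibria have the same second marginal $\nu(k)$, the unique minimizer of*
$$\mathrm{OT}(\mu,\nu,c)+k\cdot\nu+\tfrac12\sum_j\lambda_j\nu_j^2 .$$

The Stackelberg–Cournot–Nash equilibria for $K=[0,1]^n$ therefore correspond to the minimizers in
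$$\mathrm{OPT}=\min_{k\in[0,1]^n}G(\nu(k)).$$
All data are rational and written in binary. Convex quadratic programs, together with their multipliers, can be solved exactly in polynomial time [16]. In particular, $\nu(k)$ can be computed in polynomial time.

**Example 2.2.** The distributions that the principal can induce need not form a convex set. Take one type, $c=(0,0,\frac54)$ and $\lambda_j=1$. Then $\nu(0,1,1)=(1,0,0)$ and $\nu(1,1,0)=(\frac5{12},\frac5{12},\frac16)$. Inducing the midpoint of these two distributions requires $k_2-k_3=\frac98$. ⋄

**2.2. Monotone Circuits and Expanders.** A *monotone circuit* is an acyclic directed graph whose nodes are inputs, AND gates and OR gates. Every gate has at least one predecessor, and one gate is the output. The circuit *accepts* a set $L$ of inputs if the output is true when exactly the inputs in $L$ are true.

Let $F$ be a field with $q$ elements, let $E\in F[Y]$ be irreducible of degree $d$, and let $h,m$ be positive integers. For $f\in F[Y]$ of degree less than $d$ and $y\in F$, put
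$$\Phi_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{m-1},\qquad \Gamma(f)=\{(y,\Phi_y(f)):y\in F\}.$$

**Theorem 2.3** ([12], Theorem 3.3). *Every set $P$ of at most $h^m$ such polynomials satisfies*
$$\Big|\bigcup_{f\in P}\Gamma(f)\Big|\ge\big(q-(d-1)(h-1)m\big)|P|.$$

We will take $q$ and $h$ to be powers of two. Then $\Phi_y$ is additive, and $E$ can be found deterministically in polynomial time [18].

## 3. Capacity Tolls.

Both algorithms rest on a comparison of two equilibria. It is a form of the gross substitutes property [15].

**Lemma 3.1.** *Let tolls $k,k^*$ induce loads $\nu,\nu^*$ and prices $p,p^*$. For every $t\in\mathbb R$, the set $S=\{j:p_j-p_j^*>t\}$ satisfies $\nu(S)\le\nu^*(S)$.*

*Proof.* Suppose type $i$ uses $j\in S$ under $k$. For $l\notin S$,
$$c_{ij}+p^*_j<c_{ij}+p_j-t\le c_{il}+p_l-t\le c_{il}+p^*_l .$$
Hence all the mass of type $i$ lies in $S$ under $k^*$. ∎

Fix *capacities* $u_j\ge0$ and integer *levels* $\ell_j$. Consider the convex quadratic program
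$$\min\ \sum_{i,j}c_{ij}\gamma_{ij}+\sum_j\big(\tfrac12\lambda_j\nu_j^2+\ell_j\nu_j+s_j\big)\quad\text{subject to}\quad s_j\ge0,\quad s_j\ge\nu_j-u_j,$$
where $\gamma\ge0$ has first marginal $\mu$ and second marginal $\nu$. Let $k_j-\ell_j$ be the multiplier of the constraint $s_j\ge\nu_j-u_j$. The optimality conditions say that $\nu=\nu(k)$ and
$$k_j\in[\ell_j,\ell_j+1],\qquad k_j=\ell_j\ \text{ if }\nu_j<u_j,\qquad k_j=\ell_j+1\ \text{ if }\nu_j>u_j .$$
We call $k$ the *capacity tolls*. They can be computed in polynomial time.

**Proposition 3.2.** *Let $\nu$ be induced by the capacity tolls, and let $\nu^*=\nu(k^*)$ with $k^*\in[0,1]^n$. For every integer $t$,*
$$\sum_{\ell_j=t}(\nu_j-u_j)_+\le\sum_{\ell_j=t}(\nu^*_j-u_j)_++\sum_{\ell_j>t}\nu^*_j .$$

*Proof.* Take $S$ from Lemma 3.1 and set $\Delta_j=(\nu_j-u_j)_+-(\nu_j^*-u_j)_+$.

First let $\ell_j=t$. If $\Delta_j>0$, then $\nu_j>u_j$ and $\nu_j>\nu_j^*$, so $k_j=t+1$ and $j\in S$. Moreover, $\Delta_j\le\nu_j-\nu_j^*$ whenever $j\in S$. This is clear if $\nu_j\ge\nu_j^*$. Otherwise $j\in S$ forces $k_j>t$, so $u_j\le\nu_j<\nu_j^*$ and equality holds.

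If $\ell_j<t$, then $k_j\le t$, so $j\in S$ implies $\nu_j>\nu_j^*$. Together with Lemma 3.1, these facts give
$$\sum_{\ell_j=t}\Delta_j\le\sum_{j\in S,\ \ell_j\le t}(\nu_j-\nu_j^*)\le\sum_{j\in S,\ \ell_j>t}(\nu_j^*-\nu_j)\le\sum_{\ell_j>t}\nu_j^* .\qquad∎$$

**Corollary 3.3.** *With all levels equal to zero, the capacity tolls give a Stackelberg–Cournot–Nash equilibrium for $K=[0,1]^n$ and $G(\nu)=\sum_j(\nu_j-u_j)_+$.*

**Theorem 3.4.** *Let $G(\nu)=\sum_jw_j\nu_j$ with $w\ge0$, and let $1\le B\le n$ be an integer. One can find in polynomial time $k\in[0,B]^n$ with*
$$G(\nu(k))\le45\,\frac nB\,\mathrm{OPT}.$$

*Proof.* Use Corollary 3.3 to minimize the total load of the actions with positive weight. If the minimum is zero, we are done. Otherwise, multiplying it by the smallest positive weight and dividing by $n$ gives a number $0<\Lambda_0\le\mathrm{OPT}/n$.

Round the positive weights up to powers of two, and put $r=\lceil3n/B\rceil$. Scan the classes of actions of equal weight in decreasing order of weight. Add a class to the current group if the result has at most $r$ actions, and otherwise start a new group. Call the groups $Y_1,\dots,Y_m$.

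If $B\le3$, then $m=1$. Otherwise $m<2B/3+1\le B$, because two consecutive groups contain more than $r$ actions. Give $Y_g$ the level $m-g$, so that the capacity tolls lie in $[0,B]^n$.

Let $\nu^*$ attain $\mathrm{OPT}$, let $W_g$ be the largest weight in $Y_g$, and set
$$A_g=\sum_{j\in Y_g}w_j\nu_j^*+W_g\,\nu^*(Y_1\cup\dots\cup Y_{g-1}).$$
For $j\in Y_g$ we have $\sum_{g'>g}W_{g'}\le w_j$. Taking the rounding into account, $\sum_gA_g\le4\,\mathrm{OPT}$.

A group with more than $r$ actions is a single class. We give its actions capacity zero, and by Proposition 3.2 its cost $\sum_{j\in Y_g}w_j\nu_j$ is at most $A_g$. Each other group receives a budget $\Lambda_g$ and capacities $u_j=\Lambda_g/w_j$, with $u_j=1$ if $w_j=0$. If $\Lambda_g\ge A_g$, then $u_j\ge\nu_j^*$ on $Y_g$. Proposition 3.2 then bounds the cost of $Y_g$ by $(r+1)\Lambda_g$, whatever the other budgets are.

Start with all budgets equal to $\Lambda_0$. As long as some group costs more than $r+1$ times its budget, double that budget and recompute the tolls. We always have $\Lambda_g\le\max\{\Lambda_0,2A_g\}$, so there are polynomially many rounds. The final cost is at most
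$$(r+1)\sum_g(\Lambda_0+2A_g)\le9(r+1)\,\mathrm{OPT}\le45\,\frac nB\,\mathrm{OPT}.\qquad∎$$

**Theorem 3.5.** *For $G(\nu)=\sum_j\nu_j^2$, one can find in polynomial time $k\in[0,1]^n$ with $G(\nu(k))\le3n^{1/3}\,\mathrm{OPT}$.*

*Proof.* Apply Corollary 3.3 with a common capacity $u$, for each power of two $u\in[\frac1{2n},1]$, and keep the best outcome. Since $\frac1n\le\mathrm{OPT}\le1$, one of these values satisfies $\frac12\mathrm{OPT}^{2/3}<u\le\mathrm{OPT}^{2/3}$. As $(x-u)_+\le x^2/(4u)$, the corresponding loads obey $\sum_j(\nu_j-u)_+\le\mathrm{OPT}/(4u)$. Therefore
$$G(\nu)\le2\sum_j\min\{\nu_j,u\}^2+2\sum_j(\nu_j-u)_+^2\le2u+2\Big(\frac{\mathrm{OPT}}{4u}\Big)^2\le3\,\mathrm{OPT}^{2/3},$$
which is at most $3n^{1/3}\,\mathrm{OPT}$. ∎

## 4. The Lower Bound for Linear Costs.

We first construct hard monotone circuits and then let prices evaluate them.

**4.1. Small Accepted Sets.**

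**Theorem 4.1.** *Fix $\varepsilon>0$. From a 3-CNF formula one can construct, in polynomial time, a monotone circuit with $N$ nodes and positive integers $t,T$ with $T\ge N^{1-\varepsilon}t$, such that:*

1. *if the formula is satisfiable, some accepted set has at most $t$ elements;*
2. *otherwise, every accepted set has more than $T$ elements.*

*Moreover, $N$ can be made larger than any prescribed constant.*

*Proof.* *Step 1: A problem about sums.* Let the formula have $s$ clauses. Introduce one coordinate for each pair of clauses and each variable they share, and one dummy coordinate. Let $d$ be the number of coordinates.

A satisfying assignment of the variables of clause $i$ defines a vector in $\mathbb F_2^d$: write its values in the coordinates involving clause $i$, and zero elsewhere. Let $V_i$ be the set of these vectors, and $V=\bigcup_iV_i$. The formula is satisfiable exactly when $v_1+\dots+v_s=0$ for some $v_i\in V_i$.

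Let $m\ge3$ be a constant, to be chosen later. Take a power of two $r\ge\max\{4,s,|V|,dm\}$ of polynomial size, and put
$$q=r^m,\qquad h=r^{m-2},\qquad \ell=2m^2 .$$
We use the notation of Section 2.2 and regard vectors as polynomials of degree less than $d$. Note that $(d-1)(h-1)m\le q/r$.

*Step 2: The basic circuit.* The inputs are the elements of $F\times F^m$. For every tuple $\mathbf y\in F^\ell$, write $\Phi_{\mathbf y}=(\Phi_{y_1},\dots,\Phi_{y_\ell})$. By additivity, the sets $S_i=\Phi_{\mathbf y}(V_1+\dots+V_i)$ can be computed recursively.

For $\sigma\in S_i$, let $D_{\mathbf y}(i,\sigma)$ be the AND of

- the inputs $(y_1,\sigma_1),\dots,(y_\ell,\sigma_\ell)$, and
- if $i>1$, the OR of the gates $D_{\mathbf y}(i-1,\sigma')$ with $\sigma'\in S_{i-1}$ and $\sigma-\sigma'\in\Phi_{\mathbf y}(V_i)$.

The output is the AND of $D_{\mathbf y}(s,0)$ over all $\mathbf y$. If $0\notin S_s$ for some $\mathbf y$, the formula is unsatisfiable. In that case we instead return the AND of $T+1$ inputs, with $t=1$ and $T$ large, and stop.

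The basic circuit has $r^{m^2+m}$ inputs and at most $r^z$ nodes, where $z$ depends only on $m$. If $v_1+\dots+v_s=0$, it accepts $\bigcup_i\Gamma(v_1+\dots+v_i)$, which has at most $rq$ elements.

*Step 3: An accepted set $L$ with $|L|\le h^m$ yields a solution.* Call $f$ *popular* if $|\Gamma(f)\cap L|\ge2q/r$. If there were $h^m$ popular polynomials, Theorem 2.3 would give
$$(q-q/r)h^m\le|L|+(q-2q/r)h^m,$$
and so $|L|\ge(q/r)h^m>h^m$. Hence the set $P$ consisting of $0$ and the popular polynomials has at most $h^m$ elements.

We claim that some $\mathbf y\in F^\ell$ has the following two properties:

- (a) no $f\in(P+V)\setminus P$ has $(y_a,\Phi_{y_a}(f))\in L$ for all $a\le\ell$;
- (b) no nonzero $f\in P$ vanishes at all of $y_1,\dots,y_\ell$.

For a uniformly random $\mathbf y$, a given $f$ violates (a) with probability at most $(2/r)^\ell$. The same bound holds for (b), because $d/q\le2/r$. As $2/r\le r^{-1/2}$, the total failure probability is at most $2rh^mr^{-\ell/2}=2r^{1-2m}<1$. This proves the claim.

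For this $\mathbf y$ the gate $D_{\mathbf y}(s,0)$ is true. Tracing it back gives $v_i\in V_i$ whose partial sums $f_i$ satisfy $(y_a,\Phi_{y_a}(f_i))\in L$ for all $a,i$, and $\Phi_{\mathbf y}(f_s)=0$. By (a) and induction, every $f_i$ belongs to $P$. The first coordinate of $\Phi_y(f)$ is $f(y)$, so (b) gives $f_s=0$.

*Step 4: Composition.* Replace each input by its own copy of the basic circuit, and repeat until there are $e$ layers of copies. This raises the minimum size of an accepted set to the power $e$. We may therefore take $t=(rq)^e$ and $T=h^{me}$, which gives
$$T/t=r^{e(m^2-3m-1)},\qquad N\le r^{z+e(m^2+m)} .$$
Choosing first $m$ and then $e$ large, depending only on $\varepsilon$, yields $T/t\ge N^{1-\varepsilon}$. Increasing $r$ makes $N$ as large as required. ∎

**4.2. From Circuits to Games.** A low price will represent the value true. The principal pays for each true input, while a false output uses up part of the available range of tolls.

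**Theorem 4.2.** *Fix $a,b\ge0$ with $a+b<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every game with $G(\nu)=\sum_jw_j\nu_j$ and $w\ge0$, tolls $k\in[0,n^b]^n$ with*
$$G(\nu(k))\le n^a\,\mathrm{OPT}.$$
*This remains true when all slopes $\lambda_j$ are equal.*

*Proof.* *Step 1: The game.* Increasing $a$ and $b$ slightly, we may assume that they are rational. Apply Theorem 4.1 with $a/(1-b)<1-\varepsilon$, and put
$$R=\big\lceil(16N^b)^{1/(1-b)}\big\rceil,\qquad\eta=\frac1{4N}.$$
The actions are an action $o_0$ and the nodes of $R$ copies of the circuit. The output of copy $g$ is denoted by $o_g$. Thus $n=RN+1=O(N^{1/(1-b)})$, and for large $N$
$$n^b\le R/8,\qquad n^a\le T/(4t).\tag{4.1}$$
Number the actions $0,\dots,RN$, starting with $o_0$ and proceeding copy by copy in topological order. All slopes are $\eta/2$, so $k_j\le p_j\le k_j+\eta/2$.

A *rule* $(U,v,\kappa)$ is a type with cost $\kappa$ for the actions in $U$, cost $0$ for its *head* $v$, and cost $R$ for all other actions. Those other actions are never used under tolls in $[0,R/8]^n$. We create the following rules:

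- $(\{o_{g-1}\},x,1-\eta)$ for each input $x$ of copy $g$;
- $(U,v,-\eta)$ for each OR gate $v$ with set of predecessors $U$;
- $(\{u\},v,-\eta)$ for each AND gate $v$ and each predecessor $u$;
- $(\{o_{g-1}\},o_g,-\eta)$ for each $g$.

Call a rule *broken* if $p_v<\min_{u\in U}p_u+\kappa$. A broken rule puts all its mass on its head. Under the reverse strict inequality it puts none there.

Let $H=RT$, and let $Q$ be $H$ times the number of rules. Each rule with head $v$ has mass $m_v$ proportional to $Q^{-v}$, normalized so that the total mass is one. Set $w_{o_0}=0$, $w_v=1/m_v$ for inputs, and $w_v=H/m_v$ for gates. These numbers have polynomially many digits.

A broken rule contributes $1$ to $G$ if its head is an input, and $H$ if its head is a gate. Since $u<v$ for $u\in U$, the mass that a rule puts on $U$ contributes at most $H/Q$. Contributions of this last kind sum to at most $1$.

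*Step 2: Satisfiable formulas.* Evaluate every copy on an accepted set of at most $t$ inputs. Put toll $0$ on $o_0$ and on the true nodes, and toll $1$ on the false nodes.

Every rule whose head is a gate has $k_v\ge\min_Uk_u$, and hence $p_v>\min_Up_u-\eta$. A false input $x$ of copy $g$ has $p_x\ge1>p_{o_{g-1}}+1-\eta$. Only the rules of true inputs can therefore use their heads, and $\mathrm{OPT}\le Rt+1\le2Rt$.

*Step 3: Unsatisfiable formulas.* Suppose that $k\in[0,R/8]^n$ has cost at most $RT/2$. This is less than $H$, so no rule whose head is a gate is broken. In at least $R/2$ copies, at most $T$ input rules are broken.

Consider such a copy $g$. Declare an input true when its rule is broken. By Theorem 4.1, the output is then false. We claim that if the $l$-th node $v$ of the copy is false, then
$$p_v\ge p_{o_{g-1}}+1-l\eta .$$
For inputs this holds because their rules are not broken. For gates it follows by induction, since a false AND gate has a false predecessor and a false OR gate has only false predecessors.

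Thus $p_{o_g}-p_{o_{g-1}}\ge\frac34$ in at least half of the copies. In the others, the last kind of rule gives $p_{o_g}-p_{o_{g-1}}\ge-\frac14$. Summing, $p_{o_R}-p_{o_0}\ge R/4$. This is impossible, because all prices lie in $[0,R/8+\eta/2]$.

*Step 4: Conclusion.* By (4.1), an algorithm as in the statement returns tolls of cost at most $RT/2$ exactly when the formula is satisfiable. That cost can be evaluated in polynomial time. ∎

**Remark 4.3.** For $b>0$, the weights cannot be confined to a polynomial range. In such a range there are $O(\log n)$ weight classes in the proof of Theorem 3.4. Making each class a group with capacity zero gives tolls of size $O(\log n)$ and cost at most $4\,\mathrm{OPT}$. ⋄

## 5. The Lower Bound for the Quadratic Cost.

The cost $\sum_j\nu_j^2$ has no weights with which to enforce the gates of a deep circuit. We use congestion instead. It can distinguish a path to a terminal from a tree without terminals, but it may mistake a cycle for a terminal. To exclude cycles, we take fingerprints in a free group. Testing words through matrices over finite fields goes back to Lipton and Zalcstein [17].

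**5.1. Labelled Graphs.** We consider graphs with a root and a set of terminals, in which every vertex other than the root carries some labels. Given a set $L$ of labels, a vertex is *open* if all its labels are in $L$. Open paths and open components refer to the subgraph induced by the open vertices.

By padding, we may assume that a 3-CNF formula has $s\ge13$ variables and $m\le s$ clauses, each on three distinct variables.

**Proposition 5.1.** *From such a formula one can construct, in polynomial time, a family of labelled graphs and positive integers $t$ and $T=st/2$ such that:*

1. *if the formula is satisfiable, then for some $L$ with $|L|\le t$, every graph has an open path from its root to a terminal;*
2. *otherwise, for every $L$ with $|L|\le T$, the open component of some root is a tree without terminals.*

*Proof.* *Step 1: Fingerprints.* Choose a prime $q\in[s^{23},2s^{23}]$, and put $t=2sq$, $T=s^2q$ and $J=3s^6$. For a word $w$ in the free group on $g_1,\dots,g_s$, let $\alpha(w)\in\mathbb F_2^s$ list its exponent sums modulo two. We view $\alpha(w)$ as an assignment, and write $\alpha_j(w)\in\mathbb F_2^3$ for its restriction to clause $j$.

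For $y\in\mathbb F_q$, define a homomorphism $h_y$ into $\mathrm{SL}_2(\mathbb F_q)$ by
$$h_y(g_i)=I+yN_i,\qquad N_i=\begin{pmatrix}1\\ i\end{pmatrix}\begin{pmatrix}-i&1\end{pmatrix}.$$
Since $N_i^2=0$, we have $h_y(g_i^e)=I+eyN_i$. The image of a nontrivial reduced word $g_{i_1}^{e_1}\cdots g_{i_l}^{e_l}$ of length at most $2J$ is thus a polynomial in $y$ of degree at most $l$. Its coefficient of $y^l$ is
$$e_1\cdots e_l\,(i_2-i_1)\cdots(i_l-i_{l-1})\begin{pmatrix}1\\ i_1\end{pmatrix}\begin{pmatrix}-i_l&1\end{pmatrix}\ne0 .$$
Consequently, two distinct words of length at most $J$ have equal images for at most $2J$ values of $y$.

*Step 2: The graphs.* The labels are the elements of $\mathbb F_q\times\mathrm{SL}_2(\mathbb F_q)$. There is one graph for each pair $(y,y')\in\mathbb F_q^2$. Write $\phi=(h_y,h_{y'})$ and $\Sigma=\mathrm{SL}_2(\mathbb F_q)^2$.

The *block* of clause $j$ has vertex set $\Sigma\times\mathbb F_2^3$. For every $i$, it joins $(\sigma,a)$ to $(\sigma\phi(g_i),a+\alpha_j(g_i))$, with loops and repeated edges discarded. The vertex $(\sigma,a)$ carries the labels $(y,\sigma_1)$ and $(y',\sigma_2)$. The *entrance* of the block is $(1,0)$.

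For each $\tau\in\Sigma$, take a separate chain of the $m$ blocks. In this chain, the *exits* of block $j$ are the vertices $(\tau,a)$ such that $a$ satisfies clause $j$. For $j<m$, join each exit to the entrance of block $j+1$. The exits of block $m$ are terminals. Finally, join a root to the first entrance of every chain.

*Step 3: Satisfiable formulas.* Let $w$ be the product of the $g_i$ over the true variables of a satisfying assignment. Let $L$ contain $(y,h_y(w'))$ for all $y$ and all prefixes $w'$ of $w$. Then $|L|\le(s+1)q\le t$. In every graph, following $w$ through each block of the chain $\tau=\phi(w)$ gives an open walk to a terminal.

*Step 4: A good pair.* Let $|L|\le T$. Call $w$ *popular* if $(y,h_y(w))\in L$ for at least $q/s^4$ values of $y$. In the Cayley tree of the free group, let $P$ be the component of $1$ in the set consisting of $1$ and the popular words.

If $|P|>J$, there are $J$ popular words of length at most $J$. By Step 1, this gives $|L|\ge Jq/s^4-J^3>T$, a contradiction. So $|P|\le J$. The set $P^+$ consisting of $P$ and its neighbours has at most $9s^7$ words, each of length at most $J$.

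There is a pair $(y,y')$ such that

- (a) no $w\in P^+\setminus P$ has both $(y,h_y(w))$ and $(y',h_{y'}(w))$ in $L$;
- (b) $\phi$ is injective on $P^+$.

Indeed, the words in $P^+\setminus P$ are not popular, so a random pair violates (a) with probability at most $2sJ/s^8=6/s$. It violates (b) with probability at most $81s^{14}J/q\le243/s^3$. Both bounds are below $\frac12$.

*Step 5: Unsatisfiable formulas.* Consider the graph of this pair. If the entrances are not open, the open component of the root is a single vertex. Otherwise, let $P'$ be the subtree of words reachable from $1$ through words with both labels in $L$. By (a), $P'\subseteq P$.

Within block $j$, the open component of $(1,a)$ is
$$\{(\phi(w),a+\alpha_j(w)):w\in P'\}.$$
By (b), these eight components are disjoint trees, and each contains at most one exit.

If $\tau\notin\phi(P')$, the root reaches no exit of the chain $\tau$. Otherwise $\tau=\phi(w)$ for a unique $w\in P'$, and these trees contain all exits of the chain. Each tree has at most one edge to the next block, and the root has one edge to each chain. Hence the open component of the root is a tree.

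To reach a terminal of the chain $\tau=\phi(w)$, the tree of the entrance must contain an exit in every block. Then $\alpha(w)$ would satisfy all clauses, which is impossible. ∎

**5.2. From Graphs to Games.**

**Theorem 5.2.** *There is $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every game with $G(\nu)=\sum_j\nu_j^2$, tolls $k\in[0,1]^n$ with*
$$G(\nu(k))\le n^\delta\,\mathrm{OPT}.$$
*This remains true when the slopes take two values and all numerators and denominators in the data are polynomially bounded in $n$.*

*Proof.* We use integer masses with total $M$. Dividing the masses by $M$ and multiplying the slopes by $M$ preserves prices and approximation factors.

*Step 1: The game.* Take the graphs of Proposition 5.1, and join every root to one new point $z$ by a *root edge*. Degrees include root edges, but $z$ does not count as a vertex. Put $u_v=\deg v$ for terminals and $u_v=\deg v-1$ for the other vertices. Let
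$$\Theta=2\sum_v(\deg v+1),\qquad C=2T\Theta^2 .$$
Make $C$ copies of the whole family, each with its own labels, all sharing $z$. The actions are as follows.

| Action | Base cost | Slope |
|---|---|---|
| each vertex $v$ | $-\Theta u_v$ | $\Theta$ |
| each label | $0$ | $1/(8M)$ |
| $z$ | $-3/4$ | $1/(8M)$ |
| each of $M^2$ *spare* actions | $1/2$ | $1/(8M)$ |

There are three kinds of types.

- Each root edge is a type of mass $1$, permitted to use its root and $z$.
- Each other edge is a type of mass $1$, permitted to use its end vertices and the spare actions.
- Each label is a type of mass $\Theta$, permitted to use its own action, the vertices carrying it, and the spare actions.

We let $c_{ij}$ be the base cost of $j$ if $j$ is permitted to $i$, and $3$ otherwise. Write $\pi_j$ for the base cost of $j$ plus $p_j$. For a vertex,
$$\pi_v=k_v+\Theta(\nu_v-u_v).$$
At all other actions the congestion term is at most $\frac18$.

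Every type has a permitted action with $\pi_j<2$, so only permitted actions are used. It also follows that $\nu_v\le\deg v+1$. The vertices of one copy therefore carry total load at most $\Theta/2$.

*Step 2: Satisfiable formulas.* In each copy take $L$ from Proposition 5.1(1). Put toll $1$ on $z$ and on the labels outside $L$, and toll $0$ elsewhere. The labels outside $L$ are unused, because spare actions have $\pi\le\frac58$. The labels in $L$ have $\pi\le\frac18$.

Suppose an open vertex $v$ has $\pi_v\ge\frac14$. Then no label type uses $v$, and $\nu_v>u_v$. So $v$ is not a terminal, and every edge at $v$ puts positive mass on $v$. Every neighbour $v'$ of $v$ therefore has $\pi_{v'}\ge\pi_v$.

Applied along an open path to a terminal, this shows that every root has $\pi<\frac14\le\pi_z$. Hence $z$ is unused. The spare actions have equal loads and contribute at most $1$ to $G$. Thus
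$$\mathrm{OPT}\le C\big(t\Theta^2+\Theta^2/4\big)+1\le2Ct\Theta^2 .$$

*Step 3: Unsatisfiable formulas.* Fix any $k\in[0,1]^n$. Then $\pi_z\le\frac38$, and spare actions have $\pi\ge\frac12$. Call a vertex *cheap* if $\pi_v<\frac12$.

In a given copy, let $L$ be the set of labels of the cheap vertices. The type of a label in $L$ avoids the spare actions, so it puts at least $\Theta/2$ on its own action. If $|L|>T$, the copy contributes at least $T\Theta^2/4$ to $G$.

If $|L|\le T$, take the root given by Proposition 5.1(2). We claim that its root edge puts mass at least $\frac12$ on $z$. This is clear if the root is not cheap. Otherwise let $W$ be its component among the cheap vertices. Cheap vertices are open, so $W$ is a tree without terminals.

Apart from the root edge, every edge meeting $W$ puts all its mass in $W$. The number of these edges is
$$\sum_{v\in W}\deg v-1-(|W|-1)=\sum_{v\in W}u_v .$$
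On the other hand, cheapness gives $\nu(W)<\sum_{v\in W}u_v+|W|/(2\Theta)$. The root edge thus puts less than $\frac12$ in $W$, which proves the claim.

Either at least half of the copies have $|L|>T$, or $\nu_z\ge C/4$. In both cases $G(\nu(k))\ge CT\Theta^2/8$.

*Step 4: Conclusion.* The bounds in Steps 2 and 3 differ by the factor $T/(16t)=s/32$. The size of the game and all its numerators and denominators are polynomially bounded in $s$, and $n\ge s$. For a suitable $\delta>0$ we therefore have $n^\delta<s/32$ for all large $s$. An algorithm with factor $n^\delta$ would then decide satisfiability. ∎
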